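# A Long Way Down: The Worst-Case Iteration Complexity of Noiseless Rotosolve

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper answers a question raised by the convergence analysis of Pramanik and Chandra: can the $O(d/\varepsilon^2)$ bound on the iterations Rotosolve needs to reach an $\varepsilon$-stationary point be improved? We consider circuits with $d$ independent Pauli rotations, arbitrary fixed gates and an observable of norm at most one. Evaluations are exact, coordinates are sampled uniformly, and the starting point is worst-case. For every fixed $\alpha<1$ and all large $d$, we show that the bound is tight up to a constant factor when $d^{-\alpha d}\le\varepsilon\le c_1\sqrt d$, where $c_1$ is an absolute constant. The threshold $\alpha=1$ is sharp: for $\varepsilon\le d^{-d}$, the worst-case expected time to the first $\varepsilon$-stationary iterate is $d^{(1+o(1))d}/\varepsilon$. Both results also hold for Randomized Coordinate Descent (RCD) with unit step-size. For $2^{-d/4}\le\varepsilon\le c_1\sqrt d$, the lower bound holds for every order of the coordinates.

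## I. Introduction

A variational quantum algorithm pairs a parametrized circuit with a classical optimizer, and each iteration of that optimizer costs circuit executions. Generic methods such as RCD [4] take gradient steps. Rotosolve [2], [3] uses the fact that the objective is a sinusoid in each parameter, and jumps to the minimum of that sinusoid.

Pramanik and Chandra [1] gave an $O(d/\varepsilon^2)$ iteration bound for Rotosolve with random coordinates, and a bound of the same order for RCD. They asked whether sharper rates hold for Rotosolve, and whether there are objectives that are adversarial for it.

The lower bounds known to us do not settle this. Those for variational algorithms count measurements [5], [6]. For general smooth functions the exponent in $\varepsilon^{-2}$ is optimal [7], [8], even in every fixed dimension $d\ge6$ [9]. Circuit objectives, however, lie in a space of dimension $3^d$, so they cannot be shaped freely as $\varepsilon$ shrinks. We locate the precision at which this restriction begins to help.

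We build on two earlier ideas. The first is the winding valley of Nesterov's Chebyshev–Rosenbrock function, on which Jarre [10] showed that descent paths need exponentially many segments. The second is Yomdin's quantitative Sard theory [11], together with the method of D'Acunto and Kurdyka [12], who bound gradient trajectories by following the smallest gradient on each level set. Josz [13] used related length bounds to analyze gradient descent. Our main new ingredient is a circuit whose valley has length $d^{(1-o(1))d}$, which matches the limit given by the second idea.

Section II lists our results, Section III fixes the setting, and Section IV reviews the algorithms. Section V contains the bounds and their proofs, and Section VI concludes.

## II. Main Contributions

Let $T(d,\varepsilon)$ be the worst-case expected number of noiseless iterations until the gradient norm is first at most $\varepsilon$. Each result holds for Rotosolve and for unit-step RCD, in the setting of Section III.

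1. We prove $T(d,\varepsilon)\le 51d^3(4d)^d/\varepsilon$. For fixed $d$, the exponent of $1/\varepsilon$ therefore improves from two to one, uniformly over circuits [Theorem 1].
2. We show that $8(B+1)$ auxiliary parameters suffice to couple a whole chain of parameters at frequency $B$, although every parameter occurs in only one gate [Lemma 4].
3. We derive lower bounds for large $d$ and $\varepsilon\le c_1\sqrt d$.
   - If $\varepsilon\ge2^{-d/4}$, some circuit requires $\Omega(d/\varepsilon^2)$ iterations under every coordinate order [Theorem 2].
   - With random coordinates, this extends to $\varepsilon\ge d^{-\alpha d}$ for each fixed $\alpha<1$ [Theorem 3].
4. For $\varepsilon\le d^{-d}$, we obtain $T(d,\varepsilon)=d^{(1+o(1))d}/\varepsilon$. The range above thus cannot be extended to any $\alpha>1$ [Corollary 1].

## III. Problem-Setting and Assumptions

As in [1], let $|\psi(\theta)\rangle=\prod_{j=1}^d V_je^{-i\theta_j\sigma_j/2}|\iota\rangle$, where the $\sigma_j$ are single-qubit Pauli matrices. The fixed unitaries $V_j$ and the number of qubits are unrestricted.

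**Problem.** Minimize $f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle$ over $\theta\in\mathbb R^d$.

**Assumption 1 (Normalization).** The Hermitian observable satisfies $\|H\|\le1$.

Write $\mathcal C_d$ for this class of objectives. Each is a trigonometric polynomial with frequencies in $\{-1,0,1\}^d$, and $|f|\le1$. The parameter-shift rule
$$\partial_jf(\theta)=\tfrac12\left(f(\theta+\tfrac\pi2e_j)-f(\theta-\tfrac\pi2e_j)\right)$$
bounds all partial derivatives by one. In particular, $\|\nabla^2f\|\le d$.

**Assumption 2 (Exact oracle).** Objective values are evaluated without noise.

This is the zero-variance case of the oracle in [1], so our lower bounds limit any guarantee stated for that oracle.

**Definition 1 (Iteration complexity).** Let $\tau_\varepsilon=\min\{t:\|\nabla f(\theta^{(t)})\|\le\varepsilon\}$. Then $T(d,\varepsilon)$ is the supremum of $\mathbb E\tau_\varepsilon$ over $f\in\mathcal C_d$ and $\theta^{(0)}\in\mathbb R^d$.

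**Remark 1.** Our lower bounds keep the gradient norm at least $2\varepsilon$ with probability at least $1-e^{-d}$. They therefore also apply to the criterion $\min_t\mathbb E\|\nabla f(\theta^{(t)})\|^2\le\varepsilon^2$ of [1]. Our $1/\varepsilon$ upper bound concerns the random index $\tau_\varepsilon$. We do not claim it for an index fixed in advance.

Unmarked vector norms are Euclidean.

## IV. Overview of Rotosolve

Along coordinate $j$, the objective has the form
$$f(\theta+he_j)=C-A\cos(h-h^*),\qquad 0\le A\le1,\quad |h^*|\le\pi .$$
Both algorithms draw $j$ uniformly from $[d]$, independently of the past, and replace $\theta$ by $\theta+he_j$.

- **Rotosolve** takes $h=h^*$. If $A=0$, any choice with $|h|\le\pi$ is allowed.
- **RCD** takes $h=-\partial_jf(\theta)$. This unit step-size is the reciprocal of the coordinate-wise smoothness constant of $\mathcal C_d$.

The next lemma lets us analyze them together.

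**Lemma 1 (Descent Lemma).** *For either algorithm, $|h|\le\pi$, the objective is non-increasing along the segment from $\theta$ to $\theta+he_j$, and*
$$f(\theta)-f(\theta+he_j)\ge\max\{(\partial_jf(\theta))^2/2,\ Ah^2/5\}.$$

*Proof.* We have $\partial_jf(\theta)=-A\sin h^*$. Thus $h$ lies between $0$ and $h^*$ for both algorithms, which proves the first two claims. Rotosolve decreases $f$ by $A(1-\cos h^*)$. This is at least $A^2\sin^2(h^*)/2$, and at least $2A(h^*)^2/\pi^2$. RCD decreases $f$ by at least $h^2/2$, since $|\partial_j^2f|\le1$. ∎

Call an iteration *greedy* if it selects the first index maximizing $|\partial_jf|$. Given the past, this has probability $1/d$. A greedy iteration decreases $f$ by at least $\|\nabla f\|^2/(2d)$.

## V. Discussion on Convergence

### A. Upper Bound on the Iteration Complexity

We first show that points with small gradient occupy few objective values. The proof adapts the method of [12] to the torus $\mathbb T^d$. Besides Sard's theorem, it uses two standard facts.

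- If a smooth family of maps is jointly a submersion, then zero is a regular value of almost every member [14].
- A square polynomial system has at most as many nondegenerate real solutions as the product of its degrees [15].

**Lemma 2 (Near-critical values).** *For $f\in\mathcal C_d$ and $r>0$, the set $f(\{\|\nabla f\|\le r\})$ has Lebesgue measure at most $\Gamma_dr$, where $\Gamma_d=\pi d(4d)^d$.*

*Proof.* For $p,q\in\mathbb R^d$, define
$$G=\|\nabla f\|^2+\sum_j(p_j\cos\theta_j+q_j\sin\theta_j),\qquad \Psi(\theta,\lambda)=\nabla G-\lambda\nabla f.$$
The derivative of $\Psi$ with respect to $(p,q)$ is onto. Given $\zeta>0$, we may therefore choose $\|(p,q)\|_1\le\zeta$ so that zero is a regular value of $\Psi$. Then $Z=\Psi^{-1}(0)\subset\mathbb T^d\times\mathbb R$ is a smooth curve.

Fix $j$. For almost every $u$, the points of $Z$ with $\theta_j=u$ are nondegenerate solutions of $\Psi=0$ in the remaining unknowns. In the variables $\lambda$ and $(\cos\theta_k,\sin\theta_k)_{k\ne j}$, they are nondegenerate solutions of $d$ equations of degree at most $2d$ and $d-1$ circle equations. There are at most $(2d)^d2^{d-1}$ of them. Integration over $u$ gives
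$$\int_Z|\mathrm d\theta_j|\le\pi(4d)^d.$$

Let $y$ be a regular value of $f$ attained at a point with $\|\nabla f\|\le r$. Minimize $G$ on the compact level set $\{f=y\}$. The minimizer and its Lagrange multiplier form a point of $Z$ at which $\|\nabla f\|\le r':=\sqrt{r^2+2\zeta}$. Critical values form a null set, so the measure in question is at most
$$\int_{Z\cap\{\|\nabla f\|\le r'\}}|\mathrm df|\le r'\sum_j\int_Z|\mathrm d\theta_j|\le\Gamma_dr'.$$
Let $\zeta\to0$. ∎

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for either algorithm and all $d\ge1$ and $\varepsilon>0$,*
$$T(d,\varepsilon)\le\min\left\{\frac{4d}{\varepsilon^2},\ \frac{51d^3(4d)^d}{\varepsilon}\right\}.$$

*Proof.* The first bound is the noiseless rate of [1]. Each iteration before $\tau_\varepsilon$ has conditional expected decrease at least $\varepsilon^2/(2d)$, and the total decrease is at most two.

For the second, write $f_t=f(\theta^{(t)})$ and $g_t=\|\nabla f(\theta^{(t)})\|$. Consider the segment from $\theta^{(t)}$ to $\theta^{(t)}-\nabla f(\theta^{(t)})/d$. Since $\|\nabla^2f\|\le d$, the gradient norm on it is at most $2g_t$, and $f$ falls by at least $g_t^2/(2d)$. Hence
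$$I_t:=\left(f_t-g_t^2/(2d),\,f_t\right]\subset f(\{\|\nabla f\|\le2g_t\}).$$

The intervals $I_t$ of distinct greedy iterations are disjoint. By Lemma 2, at most $4r\Gamma_d/(r^2/(2d))=8d\Gamma_d/r$ greedy iterations have $r<g_t\le2r$. Summing over $r=2^k\varepsilon$, $k\ge0$, shows that at most $16d\Gamma_d/\varepsilon$ have $g_t>\varepsilon$. Each iteration is greedy with conditional probability $1/d$, so
$$\mathbb E\tau_\varepsilon\le\mathbb E\,\#\{t:g_t>\varepsilon\}\le16d^2\Gamma_d/\varepsilon.\qquad∎$$

### B. High Frequencies from Single-Use Parameters

Our hard instances are *one-layer objectives*. A fixed state is prepared, the rotations $e^{-i\theta_jZ/2}$ act on distinct qubits, and an observable of norm at most one is measured. Additional qubits are allowed.

For a trigonometric polynomial, let $\|\cdot\|_*$ be the sum of the moduli of its Fourier coefficients.

**Lemma 3 (Realization).** *One-layer objectives are closed under convex combinations, and under products of functions of disjoint sets of parameters. They include every real trigonometric polynomial $g$ with frequencies in $\{-1,0,1\}^d$ and $\|g\|_*\le1$.*

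*Proof.* Products are realized by tensor products. For a convex combination with weights $p_k$, use the state $\sum_k\sqrt{p_k}|k\rangle|\iota_k\rangle$ and the observable $\sum_k|k\rangle\langle k|\otimes H_k$.

Constants in $[-1,1]$ come from multiples of the identity. For a frequency $\nu\ne0$, choose bit strings with $u'-u=\nu$. The state $(|u\rangle+e^{i\beta}|u'\rangle)/\sqrt2$ and the observable $|u\rangle\langle u'|+|u'\rangle\langle u|$ give $\cos(\nu\cdot\theta+\beta)$. Every $g$ as above is a convex combination of these functions. ∎

We would like to use the penalty
$$W(b)=\sum_{k=1}^n\left(1-\cos(b_k-Bb_{k-1})\right),\qquad b=(b_0,\dots,b_n).$$
It acts as a gear train: on its zero set, $b_n$ turns $B^n$ times for each turn of $b_0$. For $B\ge2$, its frequencies are too high for a circuit objective.

**Key Observation.** The sum $\sum_ku_kz_k^B$ is the coefficient of $w^B$ in $\sum_ku_k/(1-wz_k)$. The numerator and denominator of this rational function have degree at most one in each $z_k$ and $u_k$. A single power-series division, stored in $O(B)$ auxiliary parameters, can therefore serve many gears at once.

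The next proof also applies one Newton correction for division (cf. [16]). This makes the error quadratic in the residuals, so minimizing over the auxiliary parameters recovers a multiple of $W$ exactly.

**Lemma 4 (Shared frequency multiplier).** *Let $d,B\ge2$ and $1\le n\le d$ be integers, and put $\eta=d^{-66B}$. There are a compact convex body $\Xi\subset\mathbb R^{8(B+1)}$ and a one-layer objective*
$$P(b,\xi)=\eta W(b)+Q(b,\xi)$$
*such that, for every $b$:*

1. *$Q\ge0$ everywhere, and $Q(b,\xi)=0$ for some $\xi\in\Xi$;*
2. *$Q\ge\eta$ for $\xi\in\partial\Xi$;*
3. *$\max\{Q,\|\nabla_bQ\|\}\le\|\nabla_\xi Q\|$ for $\xi\in\Xi$.*

*Proof.* Let $J$ be the set of odd indices, or the set of even indices, in $[n]$. Let $W_J$ be the corresponding part of $W$. We treat the two parts with separate auxiliary parameters.

*Step 1: Algebra.* For $k\in J$, put $z_k=e^{ib_{k-1}}$ and $u_k=e^{-ib_k}$. These numbers depend on distinct angles. Work in $\mathbb C[w]/(w^{B+1})$, and let $[X]$ be the coefficient of $w^B$ in $X$. Define
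$$D=\prod_{k\in J}(1-wz_k),\qquad M=\sum_{k\in J}u_k\prod_{l\in J\setminus\{k\}}(1-wz_l).$$
Then $W_J=|J|-\operatorname{Re}[M/D]$.

Set $K=d^{3B}\ge64$. Let $Y,Y'$ be elements of the ring whose $2(B+1)$ coefficients each have the form
$$K^8\left(e^{i\chi}-1+i(e^{i\chi'}-1)\right),\tag{1}$$
with a new pair of angles $(\chi,\chi')$ for each coefficient. Collect these angles in $\xi_J$. Define the residuals $r=DY-M$ and $r'=DY'-1$, and put $\rho^2=\|r\|^2+\|r'\|^2$, using norms of coefficient vectors. Let
$$P_J=|J|-\operatorname{Re}[Y-Y'r]+K\rho^2.$$

Every coefficient of $Y$, $r$, $r'$ and $Y'r$ has degree at most one in each $z_k$, $u_k$, $e^{i\chi}$ and $e^{i\chi'}$. Its real part and squared modulus therefore have frequencies in $\{-1,0,1\}$ in each angle. So does $P_J$.

Substituting $Y=(M+r)/D$ and $Y'=(1+r')/D$ gives $Y-Y'r=M/D-rr'/D$. Thus
$$P_J=W_J+Q_J,\qquad Q_J=K\rho^2+\operatorname{Re}[rr'/D].\tag{2}$$

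*Step 2: Size of the error.* Extend $\|\cdot\|_*$ to the ring by summing over powers of $w$. This norm is submultiplicative. For $X\in\{D,1/D,M\}$, counting monomials gives $\|X\|_*\le2d^{B+1}$. Each monomial has degree at most $B+1$ in $(z,u)$. Hence
$$\|X\|_*\le K,\qquad \sum_j\|\partial_{b_j}X\|_*\le K.\tag{3}$$
We also have $\|XX'\|\le\|X\|_*\|X'\|$ and $|[XX']|\le\|X\|\|X'\|$ for all ring elements. Consequently, $|[rr'/D]|\le K\rho^2/2$.

Write $y=(Y,Y')$, $y^*=(M/D,1/D)$ and $\Delta=y-y^*$. Then $\|y^*\|\le2K^2$ and $(r,r')=D\Delta$, so $\|\Delta\|/K\le\rho\le K\|\Delta\|$. For fixed $b$, the function $Q_J$ is a real quadratic form in $\Delta$, with
$$\frac{\|\Delta\|^2}{2K}\le Q_J\le\frac32K^3\|\Delta\|^2.\tag{4}$$

Let $\Xi_J=\{\|\xi_J\|\le K^{-5}\}$. By (1), the map $\xi_J\mapsto y/K^8$ on this ball is a linear isometry plus a $\tfrac12$-Lipschitz map vanishing at zero. By the contraction principle, $y$ takes every value of norm at most $K^3/2$, including $y^*$.

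On $\partial\Xi_J$, we have $\|y\|\ge K^3/2$. Hence $\|\Delta\|\ge K^3/4$ and $Q_J\ge1$ there. Throughout $\Xi_J$, we have $\|y\|\le3K^3/2$, $\|\Delta\|\le2K^3$ and $\rho\le2K^4$.

*Step 3: Gradients on $\Xi_J$.* Euler's identity $\langle\nabla_yQ_J,\Delta\rangle=2Q_J$ and (4) give $\|\nabla_yQ_J\|\ge\|\Delta\|/K$. The Jacobian of $\xi_J\mapsto y$ has singular values at least $K^8/2$, so
$$\|\nabla_{\xi_J}Q_J\|\ge K^7\|\Delta\|/2\ge32K^6\|\Delta\|.$$
On the other hand, (4) gives $Q_J\le3K^6\|\Delta\|$. By (3),
$$\sum_j\|\partial_{b_j}(r,r')\|\le K\|y\|+K\le2K^4.$$
Differentiating (2) then yields
$$\|\nabla_bQ_J\|\le3K\rho\cdot2K^4+K\rho^2/2\le7K^5\rho\le7K^6\|\Delta\|.$$
Thus both $Q_J$ and $\|\nabla_bQ_J\|$ are at most $\tfrac12\|\nabla_{\xi_J}Q_J\|$.

*Step 4: Normalization.* We have $\|Y\|_*,\|Y'\|_*\le K^9$ and $\|r\|_*,\|r'\|_*\le2K^{10}$. Hence $\|P_J\|_*\le9K^{21}$. Since $\eta=K^{-22}$, Lemma 3 realizes $P=\eta(P_{\rm odd}+P_{\rm even})$. Steps 2 and 3 give the three properties for $\Xi=\Xi_{\rm odd}\times\Xi_{\rm even}$. ∎

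### C. A Long Valley

The gears of Lemma 4 are weak, because $\eta$ is small. We therefore drive them through a short train of stiff gears. We also attach many parameters to the last gear, which supplies the factor $d$ in the lower bound.

Fix integers $m\ge1$, $n\ge0$ and $B\ge2$, a power of two $N\ge2$, and $0<\kappa\le10^{-4}$. The vector $\phi$ of *main angles* consists of:

- angles $a_0,\dots,a_m$;
- angles $b_1,\dots,b_n$, with $b_0:=a_m$;
- one angle for each non-root vertex of a complete binary tree with root $b_n$ and leaves $x_1,\dots,x_N$.

There are $m+n+2N-1$ main angles. If $n\ge1$, we add the $8(B+1)$ angles $\xi$ of Lemma 4. If $n=0$, we set $P=Q=W=0$ and omit all conditions on $\xi$. We require at most $d$ angles in total, and leave any remaining parameters idle.

Let $\delta$ list the *stiff strains*: $a_1-a_0$, the forms $a_k-a_{k-1}-a_{k-2}$ for $2\le k\le m$, and child minus parent for each tree edge. Let $\omega_k=b_k-Bb_{k-1}$. Then $(a_0,\delta,\omega)$ are linear coordinates for $\phi$.

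Each stiff strain involves at most three angles, and each angle occurs in at most three stiff strains. Greedy coloring splits these strains into seven classes $\mathcal E_1,\dots,\mathcal E_7$, within each of which no angle repeats. Define
$$S=\sum_{i=1}^7\Big(1-\prod_{k\in\mathcal E_i}\cos^2\frac{\delta_k}2\Big),\qquad F=\kappa(1-\cos a_0)+S+\eta W,\qquad f=\frac{F+Q}{16}.\tag{5}$$
The function $16f$ is a sum of sixteen one-layer objectives: $\kappa(1-\cos a_0)$, fourteen terms from $S$, and $P$. By Lemma 3, $f\in\mathcal C_d$.

Let $\ell_0=\ell_1=1$ and $\ell_k=\ell_{k-1}+\ell_{k-2}$. Put
$$L=\ell_m,\qquad\Lambda=LB^n,\qquad s=\frac{x_1+\dots+x_N}{N\Lambda}.$$
Let $v$ be the vector of main angles with $(a_0,\delta,\omega)=(1,0,0)$. Its entries lie in $[1,\Lambda]$, and $s(v)=1$. The valley runs along $v$, and $s$ measures position along it.

Solving the recurrences gives, for every $\phi$,
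$$|a_k-\ell_ka_0|\le\ell_k\|\delta\|,\qquad |b_n-B^nb_0|\le B^n\|\omega\|_\infty,\qquad|\Lambda s-b_n|\le\|\delta\|.\tag{6}$$
The first bound follows from Cauchy–Schwarz and $\sum_{i<k}\ell_i^2\le\ell_k^2$. The second uses $\sum_{k\ge1}B^{-k}\le1$. For the third, each of the $2^k$ edges at depth $k$ has weight $2^{-k}$ in the leaf average, so the squared weights sum to less than one. Combining the three gives
$$|s-a_0|\le2\|\delta\|+\|\omega\|_\infty/L.\tag{7}$$

In particular, $(s,\delta,\omega)$ are also linear coordinates. Define the compact slices and the valley floor by
$$\Sigma_u=\{\phi:s=u,\ \|\delta\|\le\tfrac1{20},\ \|\omega\|_\infty\le\tfrac1{10}\},\qquad\Phi(u)=\min_{\Sigma_u}F.$$
Translation along $v$ shows that $\Phi$ is $\kappa$-Lipschitz. The *tube* $\mathcal T$ consists of the points with $\phi\in\Sigma_s$, $|s-1|\le1/4$ and $\xi\in\Xi$. The *excess energy* is $E=16f-\Phi(s)$.

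**Lemma 5 (Geometry of the tube).** *On $\mathcal T$,*
$$S\ge\frac{\|\delta\|^2}5,\qquad\|\nabla f\|\ge\frac{\kappa}{64\sqrt d\,\Lambda},\qquad P\le E+\frac1L.$$
*If $L\ge d$, then also $E\le80\sqrt d\,L\|\nabla f\|$.*

*Proof.* The first inequality follows from $\cos^2(x/2)\le e^{-x^2/4}$ for $|x|\le\pi$, and $1-e^{-u/4}\ge u/5$ for $0\le u\le1$.

By (7), $0.55\le a_0\le1.45$ on $\mathcal T$. Hence $v\cdot\nabla F=\kappa\sin a_0\ge\kappa/2$, while $\|v\|\le\sqrt d\,\Lambda$. Property 3 of Lemma 4 gives
$$\|\nabla F\|\le32\|\nabla f\|,\qquad Q\le16\|\nabla f\|.\tag{8}$$
This proves the second inequality.

For the third, set $\omega$ to zero while keeping $s$ and $\delta$ fixed. Applying (7) to the displacement shows that $a_0$ changes by at most $1/L$. Therefore $\Phi(s)\le F-\eta W+1/L$, as required.

For the last claim, we check that $F$ is convex on each slice of the tube. This is clear for its first and third terms. Let $\Pi$ be one of the products in $S$, and put $q_k=\tan(\delta_k/2)$ for its factors. The Hessian of $1-\Pi$ in these strains is
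$$\Pi\left(\tfrac12\operatorname{diag}(1+q_k^2)-qq^{\mathsf T}\right).$$
It is positive semidefinite because $\|q\|^2\le1/2$.

Now apply (6) and (7) to $\phi-sv$, which has the same strains as $\phi$ and leaf average zero. Its entries satisfy $|a_k|\le L$ and $|b_n|\le1$. Backward induction gives $|b_k|\le1$, and its tree entries have modulus at most $d\le L$. Each slice thus has diameter at most $2\sqrt d\,L$. Convexity gives $F-\Phi(s)\le2\sqrt d\,L\|\nabla F\|$, and (8) completes the proof. ∎

Start at a minimizer of $F$ on $\Sigma_1$, with $\xi\in\Xi$ chosen so that $Q=0$. At this point,
$$E=0,\qquad16f=\Phi(1)\le F(v)\le\kappa/2.\tag{9}$$

**Lemma 6 (Slow descent).** *Run either algorithm on (5) from this point. The statement*
$$\|\nabla f(\theta^{(t)})\|\ge\frac{\kappa}{64\sqrt d\,\Lambda}\quad\text{for all }t\le t_*:=\left\lfloor\frac{N^2\Lambda^2}{101\kappa}\right\rfloor$$
*holds:*

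- *(a) for every sequence of coordinates, if $n=0$;*
- *(b) with probability at least $1-e^{-d}$, if $L\ge1000d^{66B}$ and $\Lambda\ge L^6$.*

*Proof.* Join consecutive iterates by segments. By Lemma 1, $f$ is non-increasing on this continuous path. All terms of (5) are non-negative, so (9) gives $S,P\le\kappa/2$ throughout. By Lemma 5, it suffices to show that the path does not meet the boundary of $\mathcal T$ by time $t_*$.

*The constraint on $\delta$.* While the path is in $\mathcal T$, we have $\|\delta\|^2\le5\kappa/2<1/400$.

*The constraint on $s$.* A leaf occurs in exactly one factor of $S$ and nowhere else. Its sinusoid therefore has amplitude $A\ge(1-S)/32\ge1/40$. By Lemma 1, a leaf step of length $|h|$ decreases $f$ by at least $h^2/200$.

The total decrease is at most $\kappa/32$. Hence the squared lengths of all leaf steps sum to at most $25\kappa/4$. Up to time $t_*$, Cauchy–Schwarz gives
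$$|s-1|\le\frac{5\sqrt{\kappa t_*}}{2N\Lambda}<\frac14.$$
This proves (a).

*The constraints on $\omega$ and $\xi$.* If $\|\omega\|_\infty=1/10$ or $\xi\in\partial\Xi$, then Lemma 4 gives
$$P\ge\eta(1-\cos0.1)\ge\eta/201>4/L.$$
It remains to keep $P\le4/L$. This is immediate if $\kappa\le1/L$, so suppose $\kappa>1/L$.

Since $L\le\Lambda\le d^d$, we have $t_*\le d^{3d+2}$. Divide the iterations into blocks of length $L$. The probability that some complete block before $t_*$ has no greedy iteration is at most $t_*e^{-L/d}\le e^{-d}$. Assume from now on that each has one.

We show by induction that $E\le2/L$ at the start of each block, as long as the path stays in $\mathcal T$. This holds initially by (9). One step changes $\Phi(s)$ by at most $\kappa\pi/(N\Lambda)\le1/\Lambda$. Within a block, $\Phi(s)$ therefore varies by at most $L/\Lambda\le L^{-5}$. Since $f$ never increases, $E$ rises by at most $L^{-5}$ between any two times in the block.

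Consider the value of $E$ just before a greedy iteration of the block.

- If $E<1/L$, the block ends with $E\le1/L+L^{-5}\le2/L$.
- If $E\ge1/L$, Lemma 5 shows that this iteration decreases $16f$ by at least
$$\frac{8\|\nabla f\|^2}{d}\ge\frac1{800d^2L^4}\ge L^{-5}.$$
The block then ends with $E$ no larger than at its start.

This completes the induction. Thus $E\le3/L$ at all intermediate times, and $P\le4/L$ by Lemma 5. The path cannot reach the boundary, which proves (b). ∎

### D. Lower Bounds on the Iteration Complexity

Put $c_0=10^{-4}/128$, $c_1=c_0/16$ and $X=c_0/(\sqrt d\,\varepsilon)$. Whenever $\Lambda\le X$, we may take $\kappa=10^{-4}\Lambda/X$. The conclusion of Lemma 6 then implies
$$\|\nabla f(\theta^{(t)})\|\ge2\varepsilon\quad\text{for all }t\le N^2\Lambda X.\tag{10}$$

**Theorem 2 (Lower bound for every order).** *There is an absolute constant $c>0$ with the following property. Let $d\ge8$ and $2^{-d/4}\le\varepsilon\le c_1\sqrt d$. For some $f\in\mathcal C_d$ and starting point, both noiseless algorithms satisfy*
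$$\|\nabla f(\theta^{(t)})\|\ge2\varepsilon\quad\text{for all }t\le cd/\varepsilon^2,$$
*whatever sequence of coordinates they use.*

*Proof.* The hypotheses give $X\le2^{d/4}$. First suppose $1\le X\le2^{d/4}$. Take $n=0$, the largest power of two $N\le d/4$, and the largest $m$ with $\ell_m\le X$. Then $\Lambda\ge X/2$. Since $\ell_m\ge2^{(m-1)/2}$, we have $m\le d/2+1$, so $d$ parameters suffice. Lemma 6(a) gives (10), and
$$N^2\Lambda X\ge c_0^2d/(128\varepsilon^2).$$

If $X<1$, put $p=\lceil1/X\rceil$, $d'=\lfloor d/p\rfloor$ and $\varepsilon'=\varepsilon/\sqrt p$. The condition $\varepsilon\le c_1\sqrt d$ gives $d'\ge8$. Moreover,
$$1\le c_0/(\sqrt{d'}\varepsilon')\le2\sqrt2\le2^{d'/4}.$$
The first case therefore supplies an instance for $(d',\varepsilon')$. Replace each of its rotations by $p$ consecutive rotations about the same axis, with independent parameters, and pad with idle parameters.

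This multiplies gradient norms by $\sqrt p$. Each non-idle step on the new circuit induces a step of the same algorithm on the old one. Finally, $d'/(\varepsilon')^2\ge d/(2\varepsilon^2)$. ∎

**Theorem 3 (Lower bound for random coordinates).** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $1/\ln d\le\gamma\le1/2$ and $0<\varepsilon\le c_1\sqrt d$. For some $f\in\mathcal C_d$ and starting point, either noiseless algorithm satisfies, with probability at least $1-e^{-d}$,*
$$\|\nabla f(\theta^{(t)})\|\ge2\varepsilon\quad\text{for all }t\le c\min\left\{\frac{\gamma^2d}{\varepsilon^2},\ \frac1\varepsilon\left(\frac{c\,d^{1-\gamma}}{\ln^2d}\right)^{d}\right\}.$$

*Proof.* By Theorem 2, we may assume $\varepsilon<2^{-d/4}$. Let $N$ be the largest power of two not exceeding $\gamma d/2$, and let $B=\lfloor d/\ln^2d\rfloor$. Let $m_0$ be the least index with $\ell_{m_0}\ge1000d^{66B}$. Then $m_0=O(d/\ln d)$. Put
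$$n_0=d-2N-2m_0-8(B+1)\ge(1-\gamma)d-O(d/\ln d).$$
Uniformly in $\gamma$,
$$\ln B^{n_0}\ge(1-\gamma)d\ln d-2d\ln\ln d-O(d).\tag{11}$$

Let $X'=\min\{X,B^{n_0}\}$. For large $d$, we have $X'\ge2^{d/5}\ge2\ell_{2m_0}^6$. Choose the largest $n$ with $\ell_{m_0}B^n\le X'$, and then the largest $m$ with $\ell_mB^n\le X'$.

We have $n\le n_0$. Also $m_0\le m<2m_0$, because $\ell_{2m_0}\ge\ell_{m_0}^2\ge B\ell_{m_0}$. The construction thus uses at most $d$ parameters. It satisfies $L\ge1000d^{66B}$ and $L^6\le X'/2\le\Lambda\le X$.

Lemma 6(b) now gives (10), with
$$N^2\Lambda X\ge\tfrac12\min\{N^2X^2,\ N^2XB^{n_0}\}.$$
Substituting $N\ge\gamma d/4$ and (11) proves the claim. ∎

### E. Comparison of Convergence Rates

**Corollary 1 (The sharp threshold).** *Under Assumptions 1 and 2, the following hold for Rotosolve and for unit-step RCD.*

1. *Fix $0<\alpha<1$. For all large $d$ and $d^{-\alpha d}\le\varepsilon\le c_1\sqrt d$,*
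$$T(d,\varepsilon)=\Theta(d/\varepsilon^2),$$
*with constants depending only on $\alpha$.*
2. *As $d\to\infty$, uniformly in $0<\varepsilon\le d^{-d}$,*
$$T(d,\varepsilon)=d^{(1+o(1))d}/\varepsilon.$$

*Proof.* Theorem 1 gives both upper bounds. For the first lower bound, take $\gamma=(1-\alpha)/2$ in Theorem 3. Since $1-\gamma>\alpha$, the first term of the minimum is the smaller one for large $d$. For the second, take $\gamma=1/\ln d$. Both terms are then at least $d^{(1-o(1))d}/\varepsilon$. ∎

At $\varepsilon=d^{-\alpha d}$ with fixed $\alpha>0$, the two regimes combine to give
$$T(d,\varepsilon)=d^{(\min\{2\alpha,\,1+\alpha\}+o(1))d}.$$

Pramanik and Chandra note that Rotosolve implicitly uses second derivatives, and suggest that this favors it over RCD. In the first regime, this information improves the worst-case iteration count by at most a constant factor.

## VI. Conclusions

With exact evaluations, the $O(d/\varepsilon^2)$ guarantee for Rotosolve is optimal down to precision $d^{-\alpha d}$ for every fixed $\alpha<1$. Beyond $d^{-d}$, the worst-case expected time to the first stationary iterate is linear in $1/\varepsilon$, with coefficient $d^{(1+o(1))d}$. Our bounds on this coefficient still differ by a factor $(O(\ln^2d))^d$, and we have not optimized constants.

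These results concern designed circuits and starting points. They do not determine shot complexity, or the rate under the Polyak–Łojasiewicz assumption of [1]. They do show that a better iteration guarantee at practical precision needs a further hypothesis, such as locality of the circuit or random initialization.
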